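\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Empowerment Determines the Rank of\\ Zero-shot Reinforcement Learning with Kernel Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

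\begin{document}
\maketitle

\begin{abstract}
Soft forward-backward representations (Soft FB) pretrain a family of maximum entropy policies, and search it at test-time to optimize a non-linear function of the occupancy measure. The existing guarantee needs one latent dimension per state-action pair. We show that, for utilities that are Lipschitz in the mean embedding of a bounded kernel, the required rank is instead set by the agent's \emph{empowerment} $\cE$, the capacity of the channel from policies to outcomes. In every finite MDP, $O((1+\cE)/\epsilon^2)$ random features give an $\epsilon$-optimal Markov policy for all such utilities at once. Since $\cE\le\log|\cA|/(1-\gamma)$, this rank is bounded independently of the number of states. For a concave utility, the embedding can be found at the same rank, from that many sampled states and one convex program. We prove a converse in every MDP: up to logarithmic terms, a one-shot version of empowerment characterizes the latent size that \emph{any} method needs for the hardest kernel. Finally, for each individual kernel, Soft FB matches any library of $n$ policies at rank $O(\epsilon^{-2}\log n)$, while in total variation it can be exponentially less compact than a library.
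\end{abstract}

\section{Introduction}

A zero-shot agent compresses all of its behaviors into a latent vector $z\in\R^d$. Forward-backward representations \citep{touati2021} do so for additive rewards. \citet{bagatella2026} recently extended them to General Utilities \citep{zhang2020}, that is, non-linear objectives such as imitation or exploration. Their algorithm, Soft FB, trains one maximum entropy policy for each $z$ and searches over $z$ at test-time.

The guarantee behind Soft FB assumes an exact factorization of successor measures, which forces $d\ge|\cS||\cA|$ \citep{zheng2026}. The experiments, on the other hand, use $d=50$ in continuous environments. \citet{bagatella2026} leave open what the policy family contains in this regime. There is reason for pessimism: a family that solves all linear tasks only has to approach the extreme points of the occupancy polytope, but a family that solves general utilities has to come close to \emph{every} point.

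In this work, we answer this question for \emph{kernel utilities}: arbitrary Lipschitz functions of the occupancy's mean embedding under a bounded kernel. The embedding may have any dimension, and no spectral decay is assumed. We find that what matters is how much the agent can influence its environment. If $\cE$ denotes its empowerment \citep{klyubin2005}, then rank
\[
d=O\Big(\frac{1+\cE}{\epsilon^2}\Big),\qquad\text{where always}\quad \cE\le\min\Big\{\frac{\log|\cA|}{1-\gamma},\ \log|\cS||\cA|\Big\},
\]
is enough for accuracy $\epsilon$. This can be exponentially smaller than the rank at which the forward-backward factorization becomes even approximately correct. The reason is that features only have to \emph{distinguish} feasible occupancies. The maximum entropy policy then acts as a non-linear decoder, as in compressed sensing. Our contributions are the following:
\begin{itemize}[noitemsep]
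\item We prove the bound above for all kernel utilities simultaneously, with features that do not depend on the dynamics (Theorem \ref{th:main}). With adapted features, Soft FB also competes with every policy library (Theorem \ref{th:library}).
\item We give an inference procedure for concave utilities that attains the same rank and returns a single Markov policy (Theorem \ref{th:inference}).
\item We prove nearly matching lower bounds. One holds in every MDP and for every method (Theorem \ref{th:every}), and one allows embeddings of unlimited norm and precision (Theorem \ref{th:state}). We also show that the kernel norm cannot be replaced by total variation (Theorem \ref{th:tv}).
\end{itemize}

Sections \ref{sec:background} and \ref{sec:motivation} set up the problem. Section \ref{sec:method} contains the upper bounds and Section \ref{sec:lower} the lower bounds. Sections \ref{sec:related} and \ref{sec:conclusion} discuss earlier work and limitations, and proofs are collected in Appendix \ref{app:proofs}.

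\section{Background}
\label{sec:background}

We consider a finite reward-free MDP $(\cS,\cA,P,\mu_0,\gamma)$ with horizon $H=1/(1-\gamma)$. The available actions may depend on the state, in which case $|\cA|\ge2$ bounds their number. Let $\cX$ be the set of state-action pairs. The occupancy of a policy $\pi$ is
\[
\M^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\big((s_t,a_t)=x\mid s_0\sim\mu_0,\pi\big),
\]
and $\M^\pi_\cS$ is its state marginal. Occupancies of stationary Markov policies form a polytope $\cK$, which does not grow if mixtures or history-dependent policies are allowed \citep{puterman1994}. Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, $\epsilon\in(0,1]$, and $c$ is an absolute constant that may change between occurrences.

For $\mu=\M^\pi$, let $\cH(\mu)\in[0,\log|\cA|]$ be the entropy of $\pi(\cdot|s)$, averaged over $s\sim\M^\pi_\cS$. The maximum entropy problem for a reward $r\in\R^\cX$ is
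\[
V(r)=\max_{\mu\in\cK}\ \ip{\mu}{r}+\cH(\mu).
\]
It is solved by $\pi_r(a|s)=e^{Q(s,a)-v(s)}$, where $Q=r+\gamma Pv$ and $v(s)=\log\sum_ae^{Q(s,a)}$.

Objectives often involve only part of the state-action pair. We thus fix a sensor $\cX\to\cY$, which may be the identity, the state, or a few of its coordinates. We write $\cK_\cY$ for the set of laws of the observation $y$ when $x\sim\mu\in\cK$, and we also regard functions on $\cY$ as functions on $\cX$. The \emph{empowerment} is
\[
\cE=\sup I(\pi;y),
\]
where $\pi$ is drawn from a finitely supported prior, $x\sim\M^\pi$, and the supremum is over priors. This is the closed-loop, discounted notion of \citet{eysenbach2022} and \citet{ji2026}. It satisfies $\cE\le\min\{H\log|\cA|,\log|\cY|\}$ (Lemma \ref{lem:info}).

\section{Soft FB at Finite Rank and Kernel Utilities}
\label{sec:motivation}

Let $B:\cX\to\R^d$ be a backward representation, viewed as a $d\times|\cX|$ matrix. When $B$ is fixed and whitened, the fixed point of the forward loss consists of the successor features of $B$, whether or not successor measures have rank $d$ \citep{touati2023}. Up to a linear change of variable in $z$, exact training of the forward map, critic and actor of Soft FB therefore yields
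\begin{equation}
\pi_z:=\pi_{B^\top z},\qquad F_z:=B\,\M^{\pi_z}\in\R^d .
\label{eq:family}
\end{equation}
Here $F_z$ is the forward representation averaged over initial states and actions. We take Equation \ref{eq:family} as the definition of Soft FB at rank $d$. We write $\Pi_B=\{\pi_z\}_{z\in\R^d}$, and $\Pi_B(R)$ for the subfamily with $\|B^\top z\|_\infty\le R$. In these terms, \citet{bagatella2026} show that the occupancies of $\Pi_B$ are dense in $\cK$ when $B$ has rank $|\cX|$.

A quantitative statement needs a measure of regularity. Fix a map $\phi:\cY\to\R^D$ with $\|\phi(y)\|\le1$, or equivalently a kernel bounded by one. The dimension $D$ is arbitrary. Let $\Phi\mu=\sum_x\mu(x)\phi(x)$. A \emph{kernel utility} is a function
\[
f(\mu)=u(\Phi\mu),\qquad u:\R^D\to\R\ \text{ 1-Lipschitz}.
\]
Examples include rewards in the unit ball of the kernel's function space, minima of such rewards (robust RL), and imitation in maximum mean discrepancy, $-\|\Phi\mu-\Phi\mu^\star\|$. So are the exploration objective $-\|\Phi\mu\|$ and, after rescaling, rewards with penalized constraints. For one-hot $\phi$, every differentiable $f$ with $\|\nabla f\|\le1$ is included. Concavity is not required.

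We measure a set of policies $\Pi_0$ by its worst-case suboptimality over kernel utilities:
\begin{equation}
\gap(\Pi_0):=\sup_f\Big[\max_{\mu\in\cK}f(\mu)-\sup_{\pi\in\Pi_0}f(\M^\pi)\Big]=\max_{\mu\in\cK}\ \inf_{\pi\in\Pi_0}\|\Phi(\M^\pi-\mu)\|.
\label{eq:gap}
\end{equation}
The second equality follows from the Lipschitz property in one direction, and from imitation utilities in the other. The usual route to a small gap is to approximate successor measures by $F^\top B$ and to infer tasks linearly. This route cannot give a small rank.

\begin{remark}
\label{rem:linear}
There is an MDP with $\cE\le\log(N+1)$ in which both a rank-$d$ model of occupancies and linear task inference have constant worst-case error, unless $d=\Omega(N)$.
\end{remark}

\noindent\textbf{Counterexample\;} Let $N$ actions lead from the initial state $s_0$ to $N$ absorbing states, with $\phi(i)=e_i$ and $\phi(s_0)=0$. A rank-$d$ model predicts embeddings in a $d$-dimensional subspace. The mean squared distance of the $e_i$ to such a subspace is $1-d/N$, so some policy is modeled with error at least $\gamma\sqrt{1-d/N}$. Similarly, let rewards $\ip{w}{\phi}$ be encoded by a linear map of rank $d<N-1$. The zero-sum vectors in its null space include a unit vector $w$ with $\max_iw_i\ge\sqrt{1-(d+1)/N}$. The tasks $w$ and $-w$ receive the same policy, and their two regrets add up to $\gamma(\max_iw_i-\min_iw_i)\ge\gamma\sqrt{1-(d+1)/N}$.

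\section{Compressed Soft Forward-Backward Representations}
\label{sec:method}

\subsection{Core algorithm}

We draw a $d\times D$ matrix $G$ of independent standard Gaussians, and freeze the backward representation at
\begin{equation}
B(x)=G\phi(x)/\sqrt d .
\label{eq:features}
\end{equation}
Each coordinate of $B$ is thus a scaled sample from the Gaussian process of the kernel. The rest of Soft FB is unchanged. To retrieve a policy with feature expectations $b\in\R^d$, we set $\lambda=\epsilon^2/\log|\cA|$ and solve
\begin{equation}
F_z-b+\lambda z=0 .
\label{eq:match}
\end{equation}
The left-hand side is the gradient of the strongly convex function $V(B^\top z)-\ip{z}{b}+\frac\lambda2\|z\|^2$. The solution is therefore unique, and gradient descent finds it using only the forward map. This step is regularized maximum entropy moment matching \citep{dudik2007,ziebart2010}.

\subsection{Guarantees}

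Matching a few random moments is enough to match the entire embedding, for every feasible target.

\begin{theorem}
\label{th:main}
Fix any MDP, sensor and $\phi$, and let $\delta\in(0,1)$. If $B$ is drawn as in Equation \ref{eq:features} with
\[
d\ge c\,\frac{\cE+\log(2/\delta)}{\epsilon^2},
\]
then the following holds with probability at least $1-\delta$. For every $\mu\in\cK$, the solution $z$ of Equation \ref{eq:match} with $b=B\mu$ satisfies $\|z\|\le\log|\cA|/\epsilon$ and $\|\Phi(\M^{\pi_z}-\mu)\|\le2\epsilon$. In particular, $\gap(\Pi_B)\le2\epsilon$.
\end{theorem}

Rank $O(H\log|\cA|/\epsilon^2)$ is thus always sufficient. In the MDP of Remark \ref{rem:linear}, the rank drops from $\Omega(N)$ to $O(\epsilon^{-2}\log N)$. Stochastic policies are essential: with one state, two actions and one-hot $\phi$, as in the example of \citet{bagatella2026}, deterministic policies have gap at least $1/\sqrt2$ at every rank.

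If transitions are sufficiently noisy, the dynamics provide a kernel that controls total variation.

\begin{corollary}
\label{cor:smooth}
Suppose that $\sum_{s'}P(s'|s,a)^2/\rho(s')\le\kappa$ for all $(s,a)$ and some positive distribution $\rho$. Then there is a $B$ of rank $O(\kappa\log(\kappa|\cA|)/\epsilon^2)$ such that every policy $\pi$ admits a $z$ with $\|\M_\cS^{\pi_z}-\M_\cS^\pi\|_1\le\epsilon$.
\end{corollary}

Empowerment counts all distinctions the sensor can make, including those that the kernel ignores. One may then ask whether, for a given MDP and kernel, some other pretraining method is much more compact than Soft FB. Any method whose latent has $k$ bits defines a library of at most $2^k$ policies, regardless of its architecture or search procedure. Soft FB competes with all of them.

\begin{theorem}
\label{th:library}
Fix any MDP and $\phi$. If some set of $n$ policies has gap at most $\epsilon$, then there is a $B$ of rank $O(\log(2n)/\epsilon^2)$ with $\gap(\Pi_B(R))\le9\epsilon$ for $R=\log|\cA|/\epsilon$. If the $n$ policies are only $\epsilon$-optimal for the linear rewards $\ip{w}{\phi}$ with $\|w\|\le1$, then rank $O(\log(2n)/\epsilon^4)$ gives gap at most $18\epsilon$.
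\end{theorem}

\subsection{Inference}
\label{sec:inference}

For imitation, Equation \ref{eq:match} can be applied to the expert's feature expectations. For other utilities the target $b$ is unknown, and exhaustive search over $z$ takes time exponential in $d$. Gradient methods face a different problem: their iterates depend on $G$, and may drift into directions that $G$ represents poorly.

We avoid this for concave $u$ by using \emph{fresh coordinates of $z$ at each step}. Let $d=2T$, and call the rows of $G$ $g_1,\dots,g_T,g'_1,\dots,g'_T$. Starting from $w_1=0\in\R^D$, we repeat for $t=1,\dots,T$:
\begin{enumerate}[noitemsep]
\item Set $z_t=\sqrt d\,\log|\cA|\cdot(\xi_1,\dots,\xi_{t-1},0,\dots,0;\ \sqrt T e_t)\in\R^T\times\R^T$, and draw one sample $x_t\sim\M^{\pi_{z_t}}$.
\item Set $\xi_t=\ip{g_t}{w_t}$.
\item Choose $m_t\in\operatorname{argmax}_{\|m\|\le1}\,u(m)-\ip{w_t}{m}$. Let $w_{t+1}$ be the projection of $w_t-(\phi(x_t)-m_t)/(2\sqrt T)$ onto the unit ball.
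\end{enumerate}
We then set $b=\frac1T\sum_tB(x_t)$, and return any $z$ with $\|F_z-b+\lambda z\|\le\epsilon$. The first step is one call to an explicit measure model, or one rollout. The third step involves the utility, but not the dynamics.

\begin{theorem}
\label{th:inference}
For every concave, 1-Lipschitz $u$, the returned Markov policy satisfies
\[
\max_{\mu\in\cK}u(\Phi\mu)-\E\,u(\Phi\M^{\pi_z})\le c\sqrt{\frac{1+\cE}{d}}+3\epsilon ,
\]
where the expectation is over $G$ and the $d/2$ samples. The last step takes $\tilde O(1+\beta^2H^2\log|\cA|/\epsilon^2)$ evaluations of $F$, where $\beta=\max_x\|B(x)\|$.
\end{theorem}

The same pretrained model is used for all utilities. Unlike Theorem \ref{th:main}, this guarantee applies to each utility that is chosen independently of $G$.

\section{Lower Bounds}
\label{sec:lower}

\subsection{A converse in every MDP}

Shannon capacity can be inflated by rare events, which do not matter at accuracy $\epsilon$. A converse for each MDP thus requires a one-shot notion. Let
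\[
p(N)=\max_{\nu_1,\dots,\nu_N\in\cK_\cY}\frac1N\sum_{y}\max_i\nu_i(y).
\]
This is the best probability of identifying one of $N$ equally likely policies from a single observation. We define
\[
\cE_\epsilon=\max\{p(N)^2\log N:\ N\ge1,\ p(N)\ge\epsilon\}.
\]
Fano's inequality gives $\cE_\epsilon\le\cE+\log2$.

\begin{theorem}
\label{th:every}
Fix any MDP and sensor.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For any $\phi$, draw $B$ as in Equation \ref{eq:features}, and project each $B(x)$ onto the ball of radius $2$. Let $R=2\log|\cA|/\epsilon$. If $d\ge c\,(1+\cE_\epsilon)\log^2(2/\epsilon)/\epsilon^2$, then $\E\,\gap(\Pi_B(R))\le10\epsilon$.
\item There is a $\phi$ for which every finite set of policies $\Pi_0$ with gap at most $\epsilon/8$ satisfies
\[
\log|\Pi_0|\ge\frac{\cE_\epsilon-2\log(8/\epsilon)}{2\epsilon^2}.
\]
The same lower bound holds for $d\log(1+32RH^2/\epsilon)$, for any $B$ and $R$ with $\gap(\Pi_B(R))\le\epsilon/16$.
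\end{enumerate}
\end{theorem}

Whenever $\cE_\epsilon\ge4\log(8/\epsilon)$, the latent size for the hardest kernel is therefore $\cE_\epsilon/\epsilon^2$, up to logarithmic factors and a constant factor in the accuracy. As an example, take $\gamma\ge1/2$ and an $|\cA|$-ary tree of depth $\lfloor H\rfloor$, with absorbing leaves and an observed state. For $N=|\cA|^{\lfloor H\rfloor}$ we have $p(N)\ge\gamma^{H}\ge1/4$, so that $\cE_\epsilon\ge\lfloor H\rfloor\log|\cA|/16$ for $\epsilon\le1/4$. Once $H\log|\cA|\ge c\log(1/\epsilon)$, every method then needs $\Omega(H\log|\cA|/\epsilon^2)$ bits.

\subsection{Unbounded embeddings}

A bound on the rank in \emph{every} MDP must involve $R$. In the MDP of Remark \ref{rem:linear}, let $B(i)=(1,i,\dots,i^{2k})$. The rewards $q(i)-t\prod_{j\in S}(i-j)^2$, with $\deg q<k$ and $t\to\infty$, reach any distribution on any set $S$ of at most $k$ states. By Lemma \ref{lem:standard}(b), the gap is then at most $1/\sqrt k$ for all $N$. For backward maps defined on states, which \citet{bagatella2026} use in practice, large rewards do not help in the worst case.

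\begin{theorem}
\label{th:state}
For all integers $k\ge1$ and $N\ge64k$, there are an MDP and a kernel on its states, with $\cE\le\log(N+1)$, such that every $B:\cS\to\R^d$ with $\gap(\Pi_B)\le\gamma/(12\sqrt k)$ satisfies
\[
d\log(1+40d)\ge\frac k2\log\frac N{64k}.
\]
\end{theorem}

For a kernel on states, the features in Equation \ref{eq:features} are also defined on states. For fixed $\gamma$ and $N\ge(64k)^2$, Theorem \ref{th:main} is thus optimal among such features up to a factor of $\log d$, with no restriction on $z$ or on how it is found.

\subsection{Beyond kernels}

Without an assumption such as that of Corollary \ref{cor:smooth}, both Theorem \ref{th:main} and Theorem \ref{th:library} fail in total variation.

\begin{theorem}
\label{th:tv}
For every $n\ge2$ and $\epsilon$, there is an MDP with $\gamma=1/2$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item its empowerment over states is at most $\log(4/\epsilon^2)$;
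\item some library with $\log|\Pi_0|=O(\epsilon^{-4}\log n)$ approximates every state occupancy within $\epsilon$ in $\ell_1$;
\item if $B:\cX\to\R^d$ is such that $\Pi_B$ contains a $\frac1{16}$-optimal policy for every state reward in $[-1,1]$, then $d\ge\epsilon^2n/(32\log(n+1))$.
\end{enumerate}
\end{theorem}

\section{Related Works}
\label{sec:related}

\textbf{Zero-shot Reinforcement Learning\;}
Our starting point is the full-rank guarantee of \citet{bagatella2026}, which builds on \citet{touati2021}. \citet{zheng2026} show that exact factorization is impossible below full rank, and \citet{ollivier2025} identifies the best features for random linear rewards under strong regularization. The closest use of random features is by \citet{chen2023}, who approximate the $Q$-functions of a given reward under a coverage assumption. \citet{amortila2024} use a random projection to show that pushforward-coverable MDPs are approximately low-rank with respect to a finite function class. The features in Corollary \ref{cor:smooth} are of the same kind, but cover all bounded state rewards at once. To our knowledge, no earlier rank bound is uniform over non-linear utilities in arbitrary MDPs while being independent of the number of states.

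\medskip\noindent\textbf{Empowerment\;}
\citet{eysenbach2022} show that skills which maximize mutual information need not include an optimal policy for every reward. \citet{ji2026} lower-bound adaptation to isotropic rewards in terms of empowerment, and show that this link can fail for smooth or anisotropic rewards. We give empowerment a different role: it measures the size of the representation needed to access all behaviors.

\medskip\noindent\textbf{Non-linear Reinforcement Learning\;}
Concave utilities are usually optimized one at a time, through a sequence of linear problems that yields a mixture of policies \citep{hazan2019,zahavy2021,lin2026}. Our inference procedure uses the game of \citet{zahavy2021}. Its policy player combines Gaussian smoothing \citep{abernethy2014} with the idea of drawing one random feature per step \citep{dai2014}. The new point is that the noise of these features acts as additional smoothing, so that its cost is controlled by empowerment.

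\medskip\noindent\textbf{Sketching and Coding\;}
The gap between Remark \ref{rem:linear} and Theorem \ref{th:main} reflects the classical gap between linear and Gelfand widths \citep{kashin1977,carl1988}, and the duality step in Theorem \ref{th:library} comes from that theory. Recovering distributions from random moments is the subject of compressive learning \citep{gribonval2021}. Lemma \ref{lem:info}(b) is the argument of \citet{russo2016}. The greedy codes in Theorem \ref{th:every} follow \citet{barman2018}, and the sign-pattern count in Theorem \ref{th:tv} is in the spirit of \citet{bendavid2002}.

\section{Conclusion}
\label{sec:conclusion}

Soft FB does not need an accurate factorization in order to optimize general utilities. For kernel utilities, it needs a number of features proportional to the agent's empowerment, and for the hardest kernel no other method can be much more compact. At this rank, occupancies are accessible through policies even when they are not accessible through $F^\top B$. This is consistent with the advantage of explicit measure models reported by \citet{bagatella2026}.

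\medskip\noindent\textbf{Limitations and Future Work\;}
Our results concern representation and inference. They assume exact policies, forward maps and samples, and do not bound the cost of pretraining. The backward map is constructed, and we make no claim about the one selected by the forward-backward loss. The kernel is fixed before pretraining, and errors scale with the Lipschitz constant of the utility, which excludes unsmoothed entropies and KL divergences. Efficient inference is shown only for concave utilities. Finally, we do not know whether Theorem \ref{th:state} extends to unbounded state-action features.

\appendix

\section{Theoretical results and proofs}
\label{app:proofs}

We first collect auxiliary lemmas, and then prove the main results in order.

\subsection{Auxiliary lemmas}

\begin{lemma}
\label{lem:standard}
\begin{enumerate}[label=(\alph*),noitemsep]
\item {\normalfont\citep{liaw2017}} Let $\cT=-\cT\subset\R^D$ lie in the ball of radius $2$, and let $w(\cT)=\E\sup_{v\in\cT}\ip{g}{v}$ for a standard Gaussian $g$. Let $\Delta_\cT=\sup_{v\in\cT}\big|\|Gv\|/\sqrt d-\|v\|\big|$. Then $\E\Delta_\cT\le c\,w(\cT)/\sqrt d$, and $\Delta_\cT\le c\,(w(\cT)+t)/\sqrt d$ with probability at least $1-2e^{-t^2}$.
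\item {\normalfont(Maurey)} Any convex combination of vectors of norm at most $1$ is within $1/\sqrt k$ of an average of $k$ of them, with repetitions allowed.
\item In a normed space of dimension at most $d$, an $\alpha$-separated subset of a ball of radius $R$ has at most $(1+2R/\alpha)^d$ points.
\item Let $|J|\ge k$, and let $\mathcal U$ be a family of sets of size at most $L$. If each $k$-subset of $J$ has at least half of its elements in some $U\in\mathcal U$, then $|\mathcal U|\ge(|J|/(4L))^{k/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) follows by averaging $k$ independent samples, and (c) by comparing volumes. For (d), we may assume $L\le|J|$. By a union bound over positions, a random ordered $k$-subset has $\lceil k/2\rceil$ elements in a given $U$ with probability at most $2^k(L/|J|)^{k/2}$. These probabilities must add up to at least one.
\end{proof}

\begin{lemma}
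\label{lem:soft}
The function $V$ is convex and differentiable, with $\nabla V(r)=\M^{\pi_r}$. Moreover, $\|\M^{\pi_r}-\M^{\pi_{r'}}\|_1\le H^2\|r-r'\|_\infty$.
\end{lemma}
\begin{proof}
We have $r=\log\pi_r+v-\gamma Pv$. The flow constraints give $\ip{\mu}{v-\gamma Pv}=(1-\gamma)\ip{\mu_0}{v}$ for all $\mu\in\cK$. Hence, for every $\pi$,
\[
V(r)-\ip{\M^\pi}{r}-\cH(\M^\pi)=\E_{s\sim\M^\pi_\cS}\KL\big(\pi(\cdot|s)\,\|\,\pi_r(\cdot|s)\big).
\]
The flow constraints also give
\[
\|\M^\pi-\M^{\pi_r}\|_1\le\E_{s\sim\M^\pi_\cS}\|\pi(\cdot|s)-\pi_r(\cdot|s)\|_1+\gamma\|\M^\pi-\M^{\pi_r}\|_1 .
\]
By the inequalities of Pinsker and Jensen, the suboptimality of $\pi$ is thus at least $\|\M^\pi-\M^{\pi_r}\|_1^2/(2H^2)$. The maximizer in the definition of $V$ is therefore unique, and the first claim follows from Danskin's theorem. Applying this bound to $(r,\pi_{r'})$ and to $(r',\pi_r)$, and adding, yields $\|\M^{\pi_r}-\M^{\pi_{r'}}\|_1^2\le H^2\ip{\M^{\pi_r}-\M^{\pi_{r'}}}{r-r'}$. H\"older's inequality gives the second claim.
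\end{proof}

All upper bounds rely on the \emph{distortion} of $B$, which we define as
\[
\eta_B=\max_{\mu,\mu'\in\cK}\ \|\Phi(\mu-\mu')\|-\|B(\mu-\mu')\|.
\]

\begin{lemma}
\label{lem:match}
Let $B$ be arbitrary and $\mu\in\cK$. Suppose that $\|F_z-b+\lambda z\|+\|b-B\mu\|\le\zeta$. Then
\[
\lambda\|z\|\le\zeta+\epsilon\qquad\text{and}\qquad\|\Phi(\M^{\pi_z}-\mu)\|\le\eta_B+2\zeta+\epsilon .
\]
In particular, the policies $\pi_z$ with $\|z\|\le\log|\cA|/\epsilon$ have gap at most $\eta_B+\epsilon$.
\end{lemma}
\begin{proof}
Optimality of $\pi_z$ gives $\ip{z}{B\mu-F_z}\le\cH(\M^{\pi_z})-\cH(\mu)\le\log|\cA|$. By assumption, $B\mu-F_z$ is within $\zeta$ of $\lambda z$. Hence $\lambda\|z\|^2\le\zeta\|z\|+\log|\cA|$, that is, $(\lambda\|z\|)^2\le\zeta\lambda\|z\|+\epsilon^2$. This implies $\lambda\|z\|\le\zeta+\epsilon$, and thus $\|B\mu-F_z\|\le2\zeta+\epsilon$. The second bound now follows from the definition of $\eta_B$. For the last claim, take $b=B\mu$ and solve Equation \ref{eq:match}, so that $\zeta=0$.
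\end{proof}

\begin{lemma}
\label{lem:info}
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every distribution $q$ on $\cY$, $\cE\le\max_{\nu\in\cK_\cY}\KL(\nu\|q)$. In particular, $\cE\le\min\{H\log|\cA|,\log|\cY|\}$.
\item If $\psi$ is an integrable random function on $\cY$ with $\E e^{\psi(y)}\le e^a$ for all $y$, then $\E\max_{\nu\in\cK_\cY}\ip{\nu}{\psi}\le\cE+a$.
\item The Gaussian width $\omega:=\E\max_{\mu\in\cK}\ip{g}{\Phi\mu}$ is at most $\sqrt{2\cE}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a random $\nu$, the mutual information is $\E\,\KL(\nu\|\E\nu)\le\E\,\KL(\nu\|q)$. A uniform $q$ gives $\log|\cY|$. Next, let $q$ be the law of $y$ under the uniform policy. A sample from $\M^\pi$ is the last pair of a trajectory with an independent geometric number of actions, whose mean is $H$. By the chain rule, the laws of this trajectory under $\pi$ and under the uniform policy have divergence at most $H\log|\cA|$. The claim follows by data processing.

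(b) Let $\nu_\psi$ be the first maximizing vertex of $\cK_\cY$ in a fixed order, and let $q=\E\nu_\psi$. The Gibbs variational inequality gives $\ip{\nu_\psi}{\psi}\le\KL(\nu_\psi\|q)+\log\ip{q}{e^\psi}$. The expectation of the first term is a mutual information, and is at most $\cE$. That of the second is at most $a$, by Jensen's inequality.

(c) Applying (b) to $\psi=t\ip{g}{\phi}$ gives $\omega\le\cE/t+t/2$ for all $t>0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:method}}

\begin{proof}[Proof of Theorem \ref{th:main}]
The set $\cT=\{\Phi(\mu-\mu'):\mu,\mu'\in\cK\}$ is symmetric and lies in the ball of radius $2$. By Lemma \ref{lem:info}(c), $w(\cT)=2\omega\le2\sqrt{2\cE}$. Since $\eta_B\le\Delta_\cT$, Lemma \ref{lem:standard}(a) with $t^2=\log(2/\delta)$ gives $\eta_B\le\epsilon$ with probability at least $1-\delta$. We conclude by Lemma \ref{lem:match} with $\zeta=0$. For later use, the same lemma also gives
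\begin{equation}
\E\,\eta_B\le c\sqrt{\cE/d}.
\label{eq:eta}
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Take $\cY=\cX$ and $\phi(s,a)=\big(P(s'|s,a)/\sqrt{\kappa\rho(s')}\big)_{s'\in\cS}$. State marginals satisfy $\mu_\cS=(1-\gamma)\mu_0+\gamma\sum_x\mu(x)P(\cdot|x)$. The Cauchy--Schwarz inequality thus gives $\|\mu_\cS-\mu'_\cS\|_1\le\sqrt\kappa\,\|\Phi(\mu-\mu')\|$.

By Jensen's inequality, $\KL(P(\cdot|x)\|\rho)\le\log\kappa$. Joint convexity then gives $\KL(\mu_\cS\|(1-\gamma)\mu_0+\gamma\rho)\le\log\kappa$. Completing this reference measure with uniform actions, Lemma \ref{lem:info}(a) yields $\cE\le\log(\kappa|\cA|)$. We apply Theorem \ref{th:main} with accuracy $\epsilon/(2\sqrt\kappa)$ and $\delta=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:library}]
Let $m_1,\dots,m_n$ be the embeddings of the library. Let $w_{ij}=(m_i-m_j)/\|m_i-m_j\|$, with $w_{ij}=0$ if $m_i=m_j$. The convex hull $\cT$ of these vectors is symmetric, and $w(\cT)\le2\sqrt{\log n}$. By Lemma \ref{lem:standard}(a), for $d=\lceil c\log(2n)/\epsilon^2\rceil$ there is a $d\times D$ matrix $A$ with $\big|\|Av\|-\|v\|\big|\le\epsilon$ on $\cT$. For each $y$, the minimax theorem gives
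\[
\min_{\|b\|\le1}\max_{v\in\cT}\ \ip{\phi(y)}{v}-\ip{b}{Av}=\max_{v\in\cT}\ \ip{\phi(y)}{v}-\|Av\|\le\epsilon .
\]
Let $B(y)$ be a minimizer. By symmetry of $\cT$, we have $|\ip{\phi(y)}{v}-\ip{B(y)}{Av}|\le\epsilon$ for all $y$ and $v\in\cT$.

Given $\mu,\mu'\in\cK$, choose $m_i$ and $m_j$ within $\epsilon$ of $\Phi\mu$ and $\Phi\mu'$. Then
\[
\|\Phi(\mu-\mu')\|\le\ip{w_{ij}}{\Phi(\mu-\mu')}+4\epsilon\le\ip{Aw_{ij}}{B(\mu-\mu')}+6\epsilon\le(1+\epsilon)\|B(\mu-\mu')\|+6\epsilon .
\]
As $\|B(y)\|\le1$, this shows $\eta_B\le8\epsilon$ and $\|B^\top z\|_\infty\le\|z\|$. Lemma \ref{lem:match} proves the first claim.

For the second, we may assume $\epsilon\le1/2$, as gaps never exceed $2$. By separation, each point of $\Phi\cK$ is within $\epsilon$ of the convex hull of the $m_i$. By Lemma \ref{lem:standard}(b), a set of at most $n^{\lceil\epsilon^{-2}\rceil}$ mixtures then has gap at most $2\epsilon$. We apply the first claim to this set.
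\end{proof}

\begin{proof}[Proof of Theorem \ref{th:inference}]
Let $m^\star$ maximize $u$ over $\Phi\cK$. We bound the regret of the policies, then that of the vectors $w_t$, and finally the error of the last step.

\emph{Step 1: a smoothed potential.} For $\theta\in\R^D$ and $s>0$, define
\[
\Psi(\theta)=\max_{\mu\in\cK}\ \ip{\theta}{\Phi\mu}+\frac{\cH(\mu)}{\log|\cA|},\qquad\Psi_s(\theta)=\E\,\Psi(\theta+sg).
\]
By Lemma \ref{lem:soft}, $\Psi$ is convex, and $\nabla\Psi(\theta)$ is the embedding of the maximum entropy policy for the reward $\log|\cA|\,\ip{\theta}{\phi}$. In particular, $\|\nabla\Psi\|\le1$. Since $\Psi(\theta+v)\le\Psi(\theta)+\max_\mu\ip{v}{\Phi\mu}$ and $\Psi(0)\le1$, we have
\begin{equation}
\Psi_{s'}\le\Psi_s+(s'-s)\,\omega\quad(s'\ge s),\qquad\Psi_s(0)\le1+s\omega,\qquad\Psi_s(\theta)\ge\ip{\theta}{m^\star}.
\label{eq:potential}
\end{equation}
Gaussian integration by parts gives
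\begin{equation}
v^\top\nabla^2\Psi_s(\theta)\,v=\frac1s\,\E\big[\ip{\nabla\Psi(\theta+sg)}{v}\ip{g}{v}\big]\le\frac{\|v\|^2}s .
\label{eq:hessian}
\end{equation}

\emph{Step 2: one random feature.} We claim that, for fixed $\theta$ and $\|w\|\le1$,
\begin{equation}
\E\,\Psi_s\big(\theta+\ip{g}{w}g\big)\le\Psi_s(\theta)+\ip{\nabla\Psi_s(\theta)}{w}+\frac{3+\omega}{2s}.
\label{eq:step}
\end{equation}
This is clear for $w=0$. Otherwise, let $e=w/\|w\|$ and write $g=\chi e+g^\perp$, where $\chi\sim\mathcal N(0,1)$ is independent of $g^\perp\perp e$. With $\xi=\chi\|w\|$, we have $\ip{g}{w}g=\chi^2w+\xi g^\perp$. Let $\chi'$ be a further independent standard Gaussian. Then $\tilde g=g^\perp+\chi'e$ is a standard Gaussian vector, independent of $\chi$. Conditionally on $\chi$, Jensen's inequality over $\chi'$ gives
\begin{align*}
\E\,\Psi_s(\theta+\chi^2w+\xi g^\perp)&\le\E\,\Psi_s(\theta+\chi^2w+\xi\tilde g)=\Psi_{\sqrt{s^2+\xi^2}}(\theta+\chi^2w)\\
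&\le\Psi_s(\theta+\chi^2w)+\frac{\omega\chi^2}{2s}\\
&\le\Psi_s(\theta)+\chi^2\ip{\nabla\Psi_s(\theta)}{w}+\frac{\chi^4+\omega\chi^2}{2s}.
\end{align*}
The last two lines use Equations \ref{eq:potential} and \ref{eq:hessian}. Equation \ref{eq:step} follows from $\E\chi^2=1$ and $\E\chi^4=3$.

\emph{Step 3: regret of the policies.} Set $s=\sqrt T$ and $\theta_t=\sum_{i<t}\xi_ig_i$. Let $\mathcal F_{t-1}$ be generated by $(g_i,g'_i,x_i)_{i<t}$, so that it determines $\theta_t$ and $w_t$. The reward at step $t$ is $B^\top z_t=\log|\cA|\,\ip{\theta_t+sg'_t}{\phi}$, and $\pi_{z_t}$ depends on $G$ only through this reward. By induction, $g_t$ and $g'_t$ are therefore independent of $\mathcal F_{t-1}$. It follows that
\[
\E[\phi(x_t)\mid\mathcal F_{t-1}]=\nabla\Psi_s(\theta_t),\qquad\E[\xi_tg_t\mid\mathcal F_{t-1}]=w_t .
\]
Summing Equation \ref{eq:step} over $t$, and using Equation \ref{eq:potential} at both ends, gives
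\begin{equation}
\sum_t\E\ip{w_t}{m^\star}=\E\ip{\theta_{T+1}}{m^\star}\le\E\,\Psi_s(\theta_{T+1})\le\sum_t\E\ip{w_t}{\phi(x_t)}+1+\tfrac32(1+\omega)\sqrt T .
\label{eq:regret}
\end{equation}

\emph{Step 4: regret of $w_t$.} Let $u^*(w)=\max_{\|m\|\le1}u(m)-\ip{w}{m}$. For $\|m\|\le1$ we have $u(m)=\min_{\|w\|\le1}\ip{w}{m}+u^*(w)$, where the minimum is attained at a supergradient of $u$. The convex loss $\ell_t(w)=\ip{w}{\phi(x_t)}+u^*(w)$ has the subgradient $\phi(x_t)-m_t$ at $w_t$, of norm at most $2$. The update of $w_t$ is thus online gradient descent with step $\alpha=1/(2\sqrt T)$. Its regret is at most $1/(2\alpha)+2\alpha T=2\sqrt T$ \citep{zinkevich2003}. With $\hat m=\frac1T\sum_t\phi(x_t)$, we obtain
\[
T\,u(\hat m)=\min_{\|w\|\le1}\sum_t\ell_t(w)\ge\sum_t\ell_t(w_t)-2\sqrt T\ge T\,u(m^\star)+\sum_t\ip{w_t}{\phi(x_t)-m^\star}-2\sqrt T .
\]
By Equation \ref{eq:regret}, $\E\,u(\hat m)\ge u(m^\star)-(9+3\omega)/(2\sqrt T)$.

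\emph{Step 5: a single policy.} Let $\bar\mu=\frac1T\sum_t\M^{\pi_{z_t}}\in\cK$. Conditionally on $G$, both $\hat m-\Phi\bar\mu$ and $b-B\bar\mu$ are averages of martingale differences. Hence $\E\|\hat m-\Phi\bar\mu\|^2\le1/T$, and
\[
\E\|b-B\bar\mu\|^2\le\frac1T\,\E\max_{\nu\in\cK_\cY}\sum_y\nu(y)\|B(y)\|^2\le\frac1T\Big(\frac{4\cE}d+2\log2\Big).
\]
The last bound is Lemma \ref{lem:info}(b) for $\psi=\|G\phi\|^2/4$, which satisfies $\E e^{\psi(y)}\le2^{d/2}$. By Lemma \ref{lem:match},
\[
u(\Phi\M^{\pi_z})\ge u(\hat m)-\|\hat m-\Phi\bar\mu\|-\eta_B-2\|b-B\bar\mu\|-3\epsilon .
\]
Taking expectations, and using Equation \ref{eq:eta} and $\omega\le\sqrt{2\cE}$, proves the bound.

Finally, Lemma \ref{lem:soft} shows that $z\mapsto F_z$ is $\beta^2H^2$-Lipschitz. The objective behind Equation \ref{eq:match} thus has condition number at most $1+\beta^2H^2/\lambda$, and its gradient at $z=0$ has norm at most $2\beta$. The number of evaluations follows from the linear convergence of gradient descent.
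\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{th:every}(i)]
We remove a mass of at most $\epsilon$ from each distribution, and bound the width of what remains. Note that $p(N)\le|\cY|/N$. Moreover, $p$ is non-increasing, since discarding the least identifiable policy does not lower the average probability of success.

\emph{Greedy envelopes.} Let $h_0=0$ and $h_n=\max(h_{n-1},\nu_n)$, where $\nu_n\in\cK_\cY$ maximizes the gain $\|(\nu-h_{n-1})_+\|_1$. The gains are non-increasing, and the first $N$ add up to $\|h_N\|_1$. Hence
\[
\|h_N\|_1\le Np(N)\qquad\text{and}\qquad\|(\nu-h_N)_+\|_1\le p(N)\quad\text{for all }\nu\in\cK_\cY .
\]
For $j\ge0$, let $N_j=2^{2^j}$ and $p_j=p(N_j)$, and set $N_{-1}=0$ and $p_{-1}=1$. Let $J$ be the first index with $p_J<\epsilon$. For $\nu\in\cK_\cY$, define $\nu^\circ=\min(\nu,h_{N_J})$, so that $\|\nu-\nu^\circ\|_1\le\epsilon$. We decompose
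\[
\nu^\circ=\sum_{j=0}^J\nu^j,\qquad\nu^j=\min(\nu,h_{N_j})-\min(\nu,h_{N_{j-1}}).
\]
Then $0\le\nu^j\le h_{N_j}$, $\|\nu^j\|_1\le p_{j-1}$ and $\|h_{N_j}\|_1\le N_jp_{j-1}$.

\emph{Width.} Let $t_j=\sqrt{2\log N_j}$. For every $\nu$,
\[
|\ip{g}{\Phi\nu^j}|\le t_jp_{j-1}+\sum_yh_{N_j}(y)\big(|\ip{g}{\phi(y)}|-t_j\big)_+ .
\]
Each positive part has expectation at most $e^{-t_j^2/2}=1/N_j$. Write $l_i=\sqrt{\log N_i}=2^{i/2}\sqrt{\log2}$, so that $t_{i+1}=2l_i$. We obtain
\[
\omega^\circ:=\E\sup_\nu|\ip{g}{\Phi\nu^\circ}|\le\sum_{j=0}^Jp_{j-1}(1+t_j)\le3+4\sum_{i=0}^{J-1}p_il_i .
\]
For $i<J$ we have $p_i\ge\epsilon$, and hence $p_il_i\le\sqrt{\cE_\epsilon}$ and $l_i\le\sqrt{\cE_\epsilon}/\epsilon$. The terms with $l_i\le\sqrt{\cE_\epsilon}$ are dominated by a geometric series of sum at most $4\sqrt{\cE_\epsilon}$. There are at most $1+2\log_2(1/\epsilon)$ other terms. Therefore $\omega^\circ\le c\sqrt{1+\cE_\epsilon}\,\log(2/\epsilon)$. The set $\cT=\{\Phi(\nu_1^\circ-\nu_2^\circ):\nu_1,\nu_2\in\cK_\cY\}$ has width at most $2\omega^\circ$, so that $\E\Delta_\cT\le\epsilon$ for our choice of $d$.

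\emph{Clipping.} Let $\tilde B=G\phi/\sqrt d$ be the features before projection. Gaussian concentration gives $\Pr(\|G\phi(y)\|\ge\sqrt d+t)\le e^{-t^2/2}$, and hence $\E\|\tilde B(y)-B(y)\|\le e^{-d/2}$. Thus $\Delta'=\sup_\nu\|(\tilde B-B)\nu^\circ\|$ has expectation at most $N_Je^{-d/2}$. This is at most $\epsilon$, because $\log N_J\le1+2\cE_\epsilon/\epsilon^2$. For $\nu_1,\nu_2\in\cK_\cY$, using $\|B(y)\|\le2$ in the last step,
\begin{align*}
\|\Phi(\nu_1-\nu_2)\|&\le\|\Phi(\nu_1^\circ-\nu_2^\circ)\|+2\epsilon\le\|B(\nu_1^\circ-\nu_2^\circ)\|+\Delta_\cT+2\Delta'+2\epsilon\\
&\le\|B(\nu_1-\nu_2)\|+\Delta_\cT+2\Delta'+6\epsilon .
\end{align*}
Hence $\E\eta_B\le9\epsilon$. As $\|B^\top z\|_\infty\le2\|z\|$, Lemma \ref{lem:match} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:every}(ii)]
Choose $N$ with $p:=p(N)\ge\epsilon$ and $\cE_\epsilon=p^2\log N$. We may assume $N\ge64/\epsilon^2$, as the bound is otherwise negative. Let $\nu_1,\dots,\nu_N$ attain $p(N)$, and let $i(y)$ be an index maximizing $\nu_i(y)$. We use the kernel of this decoder, $\phi(y)=e_{i(y)}\in\R^N$.

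Every embedding is now a probability vector, and the numbers $(\Phi\nu_i)_i$ have mean $p$. The set $J=\{i:(\Phi\nu_i)_i\ge p/2\}$ thus has at least $pN/2$ elements. Let $k=\lceil p^2/\epsilon^2\rceil$, so that $k\le2p^2/\epsilon^2\le|J|$. For each $k$-subset $S\subset J$, the point $m_S=\frac1k\sum_{i\in S}\Phi\nu_i$ belongs to $\Phi\cK$, and its coordinates in $S$ are at least $p/(2k)$.

For $\pi\in\Pi_0$, let $U_\pi$ be the set of coordinates in which $\Phi\M^\pi$ is at least $p/(4k)$. It has at most $4k/p$ elements. If half of $S$ lies outside $U_\pi$, then
\[
\|m_S-\Phi\M^\pi\|^2>\frac k2\Big(\frac p{4k}\Big)^2=\frac{p^2}{32k}\ge\frac{\epsilon^2}{64}.
\]
Since the gap is at most $\epsilon/8$, each $S$ has at least half of its elements in some $U_\pi$. Lemma \ref{lem:standard}(d) gives
\[
\log|\Pi_0|\ge\frac k2\log\frac{p^2N}{32k}\ge\frac{p^2}{2\epsilon^2}\log\frac{N\epsilon^2}{64}\ge\frac{\cE_\epsilon-2\log(8/\epsilon)}{2\epsilon^2}.
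\]
For the last claim, take a maximal $\epsilon/(16H^2)$-separated subset of the rewards defining $\Pi_B(R)$, in the supremum norm. It has at most $(1+32RH^2/\epsilon)^d$ elements. By Lemma \ref{lem:soft}, the corresponding policies have gap at most $\epsilon/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:state}]
The MDP has an initial state $s_0$ and absorbing states $1,\dots,N$, each with a single action. We set $\phi(s_0)=0$ and $\phi(i)=e_i$. There are two kinds of actions at $s_0$. Action $i\in[N]$ leads to state $i$ with probability $1/2$, and to a uniformly random absorbing state otherwise. In addition, for each $C\subset[N]$ of size $8k$, there are $(2k)^5$ copies of an action that leads to a uniformly random state of $C$. If $\nu$ is the law of the second state, then $\Phi\M^\pi=\gamma\nu$.

Let $q\in\R^N$ be the restriction of $\gamma HB^\top z$ to $[N]$, minus its mean. It lies in a fixed subspace of dimension at most $d$. For some normalizer $Z$, $\pi_z$ gives probability $e^{q_i/2}/Z$ to action $i$, and $e^{\bar q_C}/Z$ to each copy of $C$, where $\bar q_C$ is the mean of $q$ on $C$.

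\emph{Rewards that imitate a $k$-set.} Let $|S|=k$. Playing the actions in $S$ uniformly puts mass at least $1/(2k)$ on each state of $S$. On the other hand, every policy satisfies $\nu(i)\le\pi(i|s_0)/2+1/(8k)$. If $\pi(i|s_0)<1/(2k)$ for half of $S$, the two embeddings are thus at distance at least $\gamma\sqrt{k/2}/(8k)>\gamma/(12\sqrt k)$. By assumption, there is then a $z$ with $\pi_z(i|s_0)\ge1/(2k)$ for at least half of the indices $i\in S$. We call these indices good.

Let $m=\max_iq_i$. For a good $i$, we have $e^{m/2}\le Z\le2ke^{q_i/2}\le2ke^{m/2}$, so that $q_i\ge m-2\log(2k)$. Let $C$ consist of the $8k$ largest coordinates of $q$. From $(2k)^5e^{\bar q_C}\le Z$ we get
\[
0\le\bar q_C\le m/2-4\log(2k).
\]
In particular, $m\ge8\log(2k)>0$. The vector $v_S=q/m$ therefore has three properties. It is at least $3/4$ on good indices. It exceeds $1/2$ on fewer than $8k$ indices. Finally, $\frac1N\|v_S\|_1\le2$, because it has mean zero and is bounded above by one.

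\emph{Counting.} Take an Auerbach basis $(b_l)$ of the subspace for the norm $\frac1N\|\cdot\|_1$. Its vectors have norm one, and the coefficients of any vector are bounded by that vector's norm. By Markov's inequality, $\sum_l|b_l(i)|\le2d$ on a set $J$ of at least $N/2$ indices. Hence $|v_S(i)|\le4d$ for all $S$ and all $i\in J$.

Among the vectors $v_S$ with $S\subset J$, choose a maximal $\frac15$-separated subset for the supremum norm on $J$. It has at most $(1+40d)^d$ elements. To each chosen vector we associate the set of coordinates in which it exceeds $1/2$. As $3/4-1/5>1/2$, the good indices of each $S\subset J$ lie in one of these sets. Lemma \ref{lem:standard}(d) with $L=8k$ gives $(1+40d)^d\ge(N/(64k))^{k/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tv}]
Let $\tau=\epsilon^2/4$. Let $\rho$ be the law on $\{-1,0,1\}^n$ whose coordinates are independent, and equal to each of $\pm1$ with probability $\tau/2$. Let $\rho_j$ be $\rho$ conditioned on $v_j\ne0$. From the initial state, action $j\in[n]$ leads to a state $v\sim\rho_j$. At $v$ there are two actions $a=\pm1$. They lead to an absorbing state $y$ in a separate copy of $\{\pm1\}^n$, obtained from $av$ by replacing zeros with independent uniform signs. Absorbing states have one action. The three layers have occupancy $1/2$, $1/4$ and $1/4$.

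(i) Given $j$, the vector $w=av$ has density $1+o(w)$ with respect to $\rho_j$, where $o(w)=\pi(+1|w)-\pi(+1|{-w})\in[-1,1]$. If $w\sim\rho_j$, then $y$ is uniform. The law of $y$ is thus always at most twice the uniform law, and the law of $v$ is at most $\rho/\tau$. Lemma \ref{lem:info}(a) gives $\cE\le\log(1/\tau)$.

(ii) The functions $\tau^{-|I\setminus\{j\}|/2}\prod_{i\in I}w_i$, for $I\subset[n]$, are orthonormal under $\rho_j$. Let $o_I$ be the coefficients of $o$, so that $\sum_Io_I^2\le1$. Given $j$, for $I\ne\emptyset$,
\[
\E\prod_{i\in I}y_i=\E\prod_{i\in I}w_i=\tau^{|I\setminus\{j\}|/2}\,o_I .
\]
By Parseval's identity, the density of $y$ given $j$ is within $\sqrt\tau$ of $1+t_jy_j$ in $L^2$ of the uniform law, where $t_j=o_{\{j\}}\in[-1,1]$. Let $\alpha$ be the law of the first action, and let $\alpha'_j=\alpha_jt_j$. Then $v$ has density $\sum_j\alpha_j|v_j|/\tau$ with respect to $\rho$, and the density of $y$ is within $\sqrt\tau$ of $1+\ip{\alpha'}{y}$.

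Both $\alpha$ and $\alpha'$ lie in the unit $\ell_1$ ball. By Lemma \ref{lem:standard}(b), this ball is covered by $(2n)^{\lceil\tau^{-2}\rceil}$ Euclidean balls of radius $\tau$. We group policies according to the pair of balls containing $(\alpha,\alpha')$, and keep one policy per group. Since the variables $|v_j|/\tau$ are independent under $\rho$, with variance at most $1/\tau$, the laws of $v$ within a group differ by at most $2\sqrt\tau$ in $\ell_1$. Those of $y$ differ by at most $2\sqrt\tau+2\tau$. State occupancies thus differ by at most $2\sqrt\tau=\epsilon$.

(iii) Consider the reward that equals $y_j$ on absorbing states and zero elsewhere. Its optimal value is $1/4$. Let $\pi_{z_j}$ be $\frac1{16}$-optimal, so that $\E[av_j]\ge3/4$. After a first action other than $j$, this expectation is at most $\tau\le1/4$. It is therefore at least $3/4$ after action $j$, which means that $\Pr(a\ne v_j)\le1/8$ for $v\sim\rho_j$. By Markov's inequality, $\pi_{z_j}(v_j|v)>1/2$ with $\rho_j$-probability at least $3/4$.

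Soft values of absorbing states are linear in $z$. The log-odds of the two actions at $v$ are thus $\ip{\psi(v)}{z}$, for some $\psi(v)\in\R^d$. Let $\sigma_j(v)=1$ if $\ip{\psi(v)}{z_j}>0$, and $\sigma_j(v)=-1$ otherwise. We have shown that $\E_{\rho_j}[v_j\sigma_j(v)]\ge1/2$ for each $j$, and hence $\E_\rho\ip{v}{\sigma(v)}\ge\tau n/2$.

Homogeneous halfspaces in $\R^d$ have VC dimension $d$. By Sauer's lemma, $\sigma(v)$ takes values in a fixed set $\Sigma$ of at most $(n+1)^d$ sign vectors. Conditioning on the support of $v$, the sub-Gaussian maximal inequality and Jensen's inequality give
\[
\frac{\tau n}2\le\E_\rho\max_{\sigma\in\Sigma}\ip{v}{\sigma}\le\sqrt{2\tau n\,d\log(n+1)} .
\]
Therefore $d\ge\tau n/(8\log(n+1))=\epsilon^2n/(32\log(n+1))$.
\end{proof}

\end{document}
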